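\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title{Vulnerability of Nonlinear Control Systems to Stealthy Sensor Attacks: A Short Proof by Resampling the Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider nonlinear control systems with additive nondegenerate Gaussian noise, a Lipschitz output map and a Lipschitz controller update. The attacker knows the system and its state, and can overwrite every sensor. Khazraei and Pajic's vulnerability theorem assumes an incrementally exponentially stable closed loop and an incrementally unstable plant. It states that the attacker can then move the state arbitrarily far from its attack-free trajectory at some time, while no detector beats a random guess by more than a prescribed $\epsilon>0$. We give a short proof that uses no information theory. The attacker replaces the sensor noise by an independent copy, so stealthiness holds by symmetry, with $\epsilon=0$. A recurrence argument shows that the deviation is unbounded with probability one, although it gives no growth rate. We also reduce the stealthiness analysis of the original attack to the shift of a single Gaussian vector.
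\end{abstract}

\section{Introduction}

A feedback controller acts on whatever measurements it receives. It is therefore important to know when forged measurements can change the behavior of the plant without alerting an intrusion detector (ID).

For linear time-invariant (LTI) plants, Mo and Sinopoli~\cite{mo} studied this question for residual-based IDs. Pasqualetti, D\"orfler and Bullo~\cite{pdb} described the undetectable attacks on noiseless systems as those that imitate a change of initial state. Bai, Pasqualetti and Gupta~\cite{bai} considered arbitrary IDs and measured stealthiness by the Kullback--Leibler (KL) divergence. It is also well known that an informed attacker can hide by generating data with the nominal statistics. Examples are the statistical-duplicate attack~\cite{sk,kho} and the hidden attacks of~\cite{hashemi}.

For nonlinear plants, Khazraei and Pajic~\cite[Theorem~2]{kp} give a sufficient condition for vulnerability: incremental exponential stability of the closed loop, together with incremental instability of the plant. The only earlier proofs we know are theirs, in~\cite{kp} and its conference version~\cite{kpcdc}. They rest on a KL criterion for stealthiness, derived in~\cite{kpp} from the Neyman--Pearson lemma. The attacker reports a fake state that starts at a small offset from the true one. The KL divergence is expanded by the chain rule, and two conditional divergences are estimated at each time step and summed.

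That argument also needs care with quantifiers. Its stealthiness estimate takes the offset to be deterministic. Incremental instability, however, only supplies an offset for each fixed input sequence, and the input under attack depends on future noise and on the offset itself.

\subsection{Paper Contribution and Organization}

First, we prove~\cite[Theorem~2]{kp} under its stated hypotheses, with an attack that has no offset. Stealthiness needs no estimate. The impact follows from two textbook results, L\'evy's zero--one law and the strong law of large numbers. Matching the nominal statistics is the known idea mentioned above. Our contribution is to show that under these hypotheses, resampling the sensor noise alone gives an almost surely unbounded deviation.

Second, we analyze the offset attack of~\cite{kp} in a few lines. This is not needed for the theorem, but it recovers the sustained divergence that this attack produces when its offset diverges. We do not treat the second attack model of~\cite{kp}, in which the state is only estimated.

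Section~\ref{sec:prelim} collects two standard lemmas. Sections~\ref{sec:model} and~\ref{sec:goal} recall the model and the attacker's goal. Section~\ref{sec:main} contains the results, and Section~\ref{sec:concl} concludes.

\subsubsection*{Notation}
The norm $\|\cdot\|$ is Euclidean, and ``a.s.'' means almost surely. A superscript $a$ marks signals of the attacked system.

\section{Preliminaries}\label{sec:prelim}

Consider a system on a Euclidean space,
\begin{equation}\label{eq:general}
z_{t+1}=g(z_t,d_t),
\end{equation}
with $g$ continuous, as in~\cite{kp}. Write $z(t,\xi,d)$ for its solution with initial state $\xi$ and input sequence $d$.

\begin{definition}
System~\eqref{eq:general} is incrementally exponentially stable (IES) if there are $\kappa>1$ and $\lambda\in(0,1)$ such that
\[
\|z(t,\xi,d)-z(t,\xi',d)\|\le\kappa\lambda^t\|\xi-\xi'\|
\]
for all $\xi,\xi',d$ and $t\ge0$.
\end{definition}

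\begin{definition}
System~\eqref{eq:general} is incrementally unstable (IU) if, for every $\xi$ and $d$, there are points $\xi'$ arbitrarily close to $\xi$ with $\|z(t,\xi,d)-z(t,\xi',d)\|\to\infty$.
\end{definition}

The first lemma is the usual converse Lyapunov construction (cf.~\cite{angeli}).

\begin{lemma}\label{lem:metric}
If~\eqref{eq:general} is IES, there is a metric $\rho$ with $\|\xi-\xi'\|\le\rho(\xi,\xi')\le\kappa\|\xi-\xi'\|$ in which every map $g(\cdot,d_0)$ is a $\lambda$-contraction.
\end{lemma}

\begin{proof}
Put $\rho(\xi,\xi')=\sup_{t,d}\lambda^{-t}\|z(t,\xi,d)-z(t,\xi',d)\|$. The triangle inequality holds termwise. The two bounds come from $t=0$ and from IES. Restricting the supremum to $t\ge1$ and to sequences that begin with $d_0$ gives the contraction.
\end{proof}

\begin{lemma}\label{lem:levy}
Let $\cF_t$ be increasing $\sigma$-fields, $\cA\in\sigma(\bigcup_t\cF_t)$, $\cB_t\in\cF_t$ and $q>0$. If $\PP(\cA\mid\cF_t)\le1-q$ on $\cB_t$ for every $t$, then a.s.\ on $\cA$ only finitely many $\cB_t$ occur.
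\end{lemma}

\begin{proof}
L\'evy's zero--one law~\cite[\S14.2]{williams} states that $\PP(\cA\mid\cF_t)\to\mathbf{1}_{\cA}$ a.s.
\end{proof}

\section{System and Attack Model}\label{sec:model}

We use the system $\Sigma_{\mathrm I}$ of~\cite{kp}.

\subsubsection{Plant}
The state and the measurements satisfy
\begin{equation}\label{eq:plant}
x_{t+1}=f(x_t,u_t)+w_t,\qquad y_t=h(x_t)+v_t,
\end{equation}
where $h$ is Lipschitz. The noise vectors $w_t\sim\mathcal N(0,\mathbf R_w)$ and $v_t\sim\mathcal N(0,\mathbf R_v)$ have positive definite covariances. They are independent of each other and of the initial data, given at a time $-T<0$. We call the plant IU if its state equation is IU with input $(u_t,w_t)$.

\subsubsection{Control Unit}
From the received measurement $y_t^c$, the controller computes
\[
\chi_t=f_c(\chi_{t-1},y_t^c),\qquad u_t=h_c(\chi_t,y_t^c),
\]
where $f_c$ is Lipschitz with constant $L$. Without an attack, $y_t^c=y_t$, and $\mathbf X_t=(x_t,\chi_t)$ obeys
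\begin{equation}\label{eq:closed}
\mathbf X_{t+1}=F(\mathbf X_t,\mathbf W_t),\qquad \mathbf W_t=(w_t,v_{t+1},v_t).
\end{equation}

To make successive inputs independent, we use the state $Z_t=(x_t,\chi_{t-1})$ instead. For $z=(x,\chi)$, put
\begin{align*}
H(z,v)&=f_c(\chi,h(x)+v),\\
G(z,v)&=f\big(x,h_c(H(z,v),h(x)+v)\big),\\
\Phi(z,w,v)&=\big(G(z,v)+w,\;H(z,v)\big).
\end{align*}
The closed loop becomes
\begin{equation}\label{eq:Z}
Z_{t+1}=\Phi(Z_t,w_t,v_t),
\end{equation}
and we call its solutions \emph{runs}.

If~\eqref{eq:closed} is IES, so is~\eqref{eq:Z}. Indeed, $\mathbf X_0$ is a Lipschitz function of $Z_0$, uniformly in $v_0$, and $Z_t$ consists of one block of $\mathbf X_t$ and one of $\mathbf X_{t-1}$. The map $\Phi$ is continuous because $G(z,v)$ is the first block of $F((x,H(z,v)),(0,0,v))$. From now on, $\kappa$, $\lambda$ and $\rho$ refer to~\eqref{eq:Z}.

\subsubsection{Attack Model}
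The attacker knows the system model, the current state and the control input. From time $0$ on, it may replace the whole measurement $y_t^a$ by a value $y_t^{c,a}=y_t^a+a_t$ of its choice. As in~\cite{kp}, the attacked trajectory $x_t^a$ is compared with the attack-free trajectory $x_t$ that has the same past and the same noise $(w_t,v_t)$.

\subsubsection{Intrusion Detector}
At time $t$, an ID applies an arbitrary binary test to the measurements received since time $-T$. Its alarm probability is $p_t^{TD}$ under attack and $p_t^{FA}$ without an attack.

\section{Stealthiness and Attack Objectives}\label{sec:goal}

The following notions are those of~\cite{kp}.

\begin{definition}
An attack is $\epsilon$-stealthy if $p_t^{TD}-p_t^{FA}\le\epsilon$ for every ID and every $t\ge0$. It is strictly stealthy if this holds with $\epsilon=0$.
\end{definition}

\begin{definition}\label{def:attackable}
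The system is $(\epsilon,\alpha)$-attackable if some $\epsilon$-stealthy attack achieves $\|x_t^a-x_t\|\ge\alpha$ at some time $t\ge0$.
\end{definition}

No probability is attached to the last event in~\cite{kp}. We require it to have probability one, and we require the attack to be causal.

\section{Vulnerability Analysis}\label{sec:main}

\subsection{Vulnerability of the Nonlinear System $\Sigma_{\mathrm I}$}

The attacker draws i.i.d.\ vectors $v_t'\sim\mathcal N(0,\mathbf R_v)$, independent of the initial data and of the system noise, and delivers
\begin{equation}\label{eq:attack}
y_t^{c,a}=h(x_t^a)+v_t',\qquad t\ge0.
\end{equation}
This uses only $h$, $\mathbf R_v$ and the current state.

\begin{theorem}\label{thm:main}
Suppose that the closed loop~\eqref{eq:closed} is IES and the plant~\eqref{eq:plant} is IU. Then attack~\eqref{eq:attack} is strictly stealthy, and
\[
\sup_{t\ge0}\|x_t^a-x_t\|=\infty\quad\text{a.s.}
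\]
In particular, $\Sigma_{\mathrm I}$ is $(\epsilon,\alpha)$-attackable for all $\epsilon,\alpha>0$.
\end{theorem}

\begin{proof}
The processes $Z$ and $Z^a$ are the runs from $Z_0$ with noises $(w,v)$ and $(w,v')$. Exchanging $v_t$ and $v_t'$ for all $t\ge0$ preserves the joint law and exchanges the two runs, together with their received measurements. Hence $p_t^{TD}=p_t^{FA}$ for every ID.

For the impact, it suffices to show that for each $\alpha>0$ the event
\[
\cA=\{\|x_t^a-x_t\|\le\alpha\text{ for all }t\ge0\}
\]
has probability zero. We show that, a.s.\ on $\cA$, the sequence $\|Z_t\|+\|Z_t^a\|$ tends to infinity and also has bounded averages, which is impossible. Let $\cF_t$ be generated by $Z_0$ and the triples $(w_k,v_k,v_k')$ with $0\le k<t$.

\smallskip
\emph{Step 1: the sequence tends to infinity.}
Let $\Delta_N(w,v,v')$ be the distance at time $N$ between the plant states of the runs from $z=0$ with noises $(w,v)$ and $(w,v')$.

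Let $(\bar x_t,\bar\chi_{t-1})$ be the noiseless run from $0$, with control inputs $\bar u_t$. By IU, some solution of $\tilde x_{t+1}=f(\tilde x_t,\bar u_t)$ has $\|\tilde x_t-\bar x_t\|\to\infty$. Put $\tilde v_t=h(\bar x_t)-h(\tilde x_t)$. Then $(\tilde x_t,\bar\chi_{t-1})$ is a run with noise $(0,\tilde v)$, since the controller still reads $h(\bar x_t)$. Moving its initial state to $0$ and using IES gives
\[
\Delta_N(0,0,\tilde v)\ge\|\tilde x_N-\bar x_N\|-\kappa\|\tilde x_0\|\to\infty .
\]

Given an integer $r>0$, choose $N$ with $\Delta_N(0,0,\tilde v)>\alpha+\kappa r$. The function $\Delta_N$ is continuous in $N$ noise triples, whose joint density is positive. Hence $q=\PP(\Delta_N>\alpha+\kappa r)>0$. On the event $\cB_t=\{\|Z_t\|+\|Z_t^a\|\le r\}$, IES gives
\[
\|x_{t+N}^a-x_{t+N}\|\ge\Delta_N-\kappa r,
\]
where $\Delta_N$ is evaluated at the triples of times $t,\dots,t+N-1$. These are independent of $\cF_t$, so $\PP(\cA\mid\cF_t)\le1-q$ on $\cB_t$. Lemma~\ref{lem:levy}, applied for each $r$, proves the claim.

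\smallskip
\emph{Step 2: the averages are bounded.}
We have
\[
x_{t+1}-x_{t+1}^a=G(Z_t,v_t)-G(Z_t^a,v_t').
\]
Therefore, on the event
\[
\cB_t'=\Big\{\min_{\|\nu\|\le1}\|G(Z_t,\nu)-G(Z_t^a,v_t')\|>\alpha\Big\},
\]
drawing $\|v_t\|\le1$ rules out $\cA$. Since $v_t$ is independent of $\sigma(\cF_t,v_t')$, Lemma~\ref{lem:levy} applies to these $\sigma$-fields with $q=\PP(\|v_0\|\le1)$.

Thus, a.s.\ on $\cA$, for every large $t$ there is $\nu_t$ with $\|\nu_t\|\le1$ such that both $G(Z_t,\nu_t)$ and $G(Z_t,v_t)$ lie within $\alpha$ of $G(Z_t^a,v_t')$. It follows that
\[
\|Z_{t+1}-\Phi(Z_t,0,\nu_t)\|\le2\alpha+\|w_t\|+L(1+\|v_t\|).
\]
Put $V_t=\rho(Z_t,0)$. Apply Lemma~\ref{lem:metric} and the triangle inequality along the points $Z_{t+1}$, $\Phi(Z_t,0,\nu_t)$, $\Phi(0,0,\nu_t)$, $0$. Since $\Phi(0,0,\cdot)$ is bounded on the unit ball, there is a constant $C$ such that
\[
V_{t+1}\le\lambda V_t+C(1+\|w_t\|+\|v_t\|)
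\]
for all $t$ from some random time $t_0$ on. Summation yields
\[
(1-\lambda)\sum_{t=t_0}^{n}V_t\le V_{t_0}+C\sum_{t=0}^{n-1}(1+\|w_t\|+\|v_t\|).
\]
The right side is $O(n)$ by the strong law of large numbers, and $\|Z_t\|\le V_t$. So $\|Z_t\|$ has bounded averages a.s.\ on $\cA$. Exchanging $v$ and $v'$ leaves $\cA$ unchanged and gives the same conclusion for $\|Z_t^a\|$.
\end{proof}

The sequence $\tilde v$ in Step~1 is the attack signal of~\cite{kp} for a noiseless system. Here it serves only as a pattern that the noise can approximate, so the attacker never has to find it. Step~2 adapts the usual drift argument for iterated random contractions (cf.~\cite{df}). The comparison with $\nu_t$ avoids any growth assumption on $f$ or $h_c$.

\begin{remark}
An attacker who reads $y_0^a$ needs no private randomness. It can generate the whole sequence $v'$, with the required law, as a measurable function of the atomless variable $v_0=y_0^a-h(x_0^a)$. The attacked loop makes no other use of $v_0$, so strict stealthiness persists. Theorem~\ref{thm:main} applies to the attack-free run in which $v_0$ is replaced by an independent copy, and by IES that run converges to the actual attack-free run.
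\end{remark}

\begin{remark}
Definition~\ref{def:attackable} compares two trajectories and sets no deadline. Under~\eqref{eq:attack} the two trajectories have the same law, and a large deviation may take very long to appear. Sustained divergence is a stronger property than the one stated in~\cite[Theorem~2]{kp}. We turn to it next.
\end{remark}

\subsection{The Offset Attack and LTI Systems}

The attack of~\cite{kp} starts from an offset $s_0$ and sets
\begin{equation}\label{eq:offset}
\begin{split}
s_{t+1}&=f(x_t^a,u_t^a)-f(x_t^a-s_t,u_t^a),\\
a_t&=h(x_t^a-s_t)-h(x_t^a).
\end{split}
\end{equation}

\begin{proposition}\label{prop:offset}
For deterministic $s_0$, attack~\eqref{eq:offset} is $\epsilon$-stealthy with $\epsilon=\|\mathbf R_w^{-1/2}s_0\|/\sqrt{2\pi}$, whether or not the closed loop is stable. If the closed loop is IES, then also
\[
\|x_t^a-x_t-s_t\|\le\kappa\lambda^t\|s_0\|.
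\]
\end{proposition}

\begin{proof}
As observed in~\cite{kp}, the fake state $x_t^f=x_t^a-s_t$ satisfies $x_{t+1}^f=f(x_t^f,u_t^a)+w_t$, and the controller reads $h(x_t^f)+v_t$. So $(x_t^f,\chi_{t-1}^a)$ is the run from $Z_0-(s_0,0)$ with noise $(w,v)$, and IES gives the second claim.

This also shows that the ID receives exactly the attack-free measurements that would result if $w_{-1}$ were replaced by $w_{-1}-s_0$. Condition on all other randomness. An alarm then corresponds to a set of values of $w_{-1}$, so $p_t^{TD}-p_t^{FA}$ is at most the total variation distance between $\mathcal N(0,\mathbf R_w)$ and $\mathcal N(-s_0,\mathbf R_w)$. After whitening and rotating, this is the distance between $\mathcal N(0,1)$ and $\mathcal N(\delta,1)$, where $\delta=\|\mathbf R_w^{-1/2}s_0\|$. It equals the standard normal mass of $[-\delta/2,\delta/2]$, which is at most $\delta/\sqrt{2\pi}$.
\end{proof}

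For an IES closed loop, it follows that $\|x_t^a-x_t\|\to\infty$ exactly when $\|s_t\|\to\infty$. The argument in~\cite{kp} uses IU as if it supplied arbitrarily small deterministic offsets with this property. Whenever such offsets exist, Proposition~\ref{prop:offset} alone proves attackability, with sustained divergence.

For example, if $f(x,u)=Ax+Bu$, then $s_t=A^ts_0$. If the closed loop is IES and $A$ has an eigenvalue of modulus greater than one, every nonzero $s_0$ in the unstable subspace gives an exponentially growing deviation. Scaling $s_0$ makes $\epsilon$ arbitrarily small.

\section{Conclusion}\label{sec:concl}

In the Gaussian model $\Sigma_{\mathrm I}$, an IES closed loop around an IU plant admits a strictly stealthy attack whose deviation is almost surely unbounded. Stealthiness follows from exchanging two noise sequences. Instability provides a noise pattern that separates the trajectories, and stability ensures that it has infinitely many chances to do so. The offset attack of~\cite{kp} is $\epsilon$-stealthy for a similarly simple reason: to the detector, it looks like a small shift of one noise sample.

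\begin{thebibliography}{99}

\bibitem{mo}
Y.~Mo and B.~Sinopoli, ``False data injection attacks in control systems,'' in \emph{First Workshop on Secure Control Systems}, 2010.

\bibitem{pdb}
F.~Pasqualetti, F.~D\"orfler, and F.~Bullo, ``Attack detection and identification in cyber-physical systems -- Part I: Models and fundamental limitations,'' arXiv:1202.6144, 2012.

\bibitem{bai}
C.-Z.~Bai, F.~Pasqualetti, and V.~Gupta, ``Data-injection attacks in stochastic control systems: Detectability and performance tradeoffs,'' arXiv:1704.00748, 2017.

\bibitem{sk}
B.~Satchidanandan and P.~R.~Kumar, ``Dynamic watermarking: Active defense of networked cyber-physical systems,'' \emph{Proc. IEEE}, vol.~105, no.~2, 2017.

\bibitem{kho}
M.~J.~Khojasteh, A.~Khina, M.~Franceschetti, and T.~Javidi, ``Learning-based attacks in cyber-physical systems,'' arXiv:1809.06023, 2018.

\bibitem{hashemi}
N.~Hashemi, C.~Murguia, and J.~Ruths, ``A comparison of stealthy sensor attacks on control systems,'' arXiv:1710.02597, 2017.

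\bibitem{kp}
A.~Khazraei and M.~Pajic, ``Vulnerability analysis of nonlinear control systems to stealthy false data injection attacks,'' arXiv:2310.04516, 2023.

\bibitem{kpcdc}
A.~Khazraei and M.~Pajic, ``Resiliency of nonlinear control systems to stealthy sensor attacks,'' arXiv:2204.03217, 2022.

\bibitem{kpp}
A.~Khazraei, H.~Pfister, and M.~Pajic, ``Attacks on perception-based control systems: Modeling and fundamental limits,'' arXiv:2206.07150, 2022.

\bibitem{angeli}
D.~Angeli, ``A Lyapunov approach to incremental stability properties,'' \emph{IEEE Trans. Autom. Control}, vol.~47, no.~3, 2002.

\bibitem{williams}
D.~Williams, \emph{Probability with Martingales}. Cambridge University Press, 1991.

\bibitem{df}
P.~Diaconis and D.~Freedman, ``Iterated random functions,'' \emph{SIAM Review}, vol.~41, no.~1, 1999.

\end{thebibliography}

\end{document}
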